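\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\EXP{\mathbf{EXP}}
\def\PSPACE{\mathbf{PSPACE}}
\def\NP{\mathbf{NP}}
\def\DTIME{\mathbf{DTIME}}
\def\PW{\mathcal P}
\def\up{{\uparrow}}
\def\dn{{\downarrow}}
\def\st{{*}}
\def\bin{\mathop{\mathrm{bin}}\nolimits}
\let\eps\varepsilon

\title{Computational Hardness of Partizan Subtraction Games on Two Heaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Partizan Subtraction Games on Two Heaps}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a partizan subtraction game each player has a finite set of numbers, and a move removes one of the mover's numbers of pebbles from a single heap. The outcomes of one heap are ultimately periodic. We prove that, for some fixed game of this kind, it is EXP-complete to decide whether the second player wins on two equal heaps whose size is given in binary. Deciding whether two heaps of this game have the same value is EXP-complete too.

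The results follow from a characterization. Restricted to grids, the outcome tables of two heaps are exactly the tables of two-dimensional subtraction games with nonnegative difference vectors and finitely many control states. In particular, two independent heaps can simulate any one-dimensional cellular automaton started from a single non-blank cell.
\end{abstract}

\section{Introduction}

Combinatorial game theory solves a large position by splitting it into independent parts. The standard example is a subtraction game. A finite set $S$ of positive integers is fixed, and a move takes $s\in S$ pebbles from one heap. The Sprague--Grundy values of single heaps are ultimately periodic, and the value of several heaps is the nim-sum of their values~\cite{WW,Siegel}. So every position is solved in polynomial time.

Fraenkel and Kotzig~\cite{FK} introduced the \emph{partizan} version, in which Left and Right have their own sets $S_L$ and $S_R$. They showed that the outcomes of a single heap are still ultimately periodic. Special families were studied in~\cite{DHNP,DL}, and there are $\NP$-hardness results when the two sets are part of the input~\cite{DHNP}. But the outcomes of single heaps do not determine the outcome of their sum. It is natural to ask whether, for fixed sets, there is an efficient rule for two heaps.

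Sums of games are known to be hard in general. Morris~\cite{Morris} proved $\PSPACE$-completeness for sums of many partizan games. Hardness also holds for many very shallow summands~\cite{BFHT} and for two positions of undirected geography~\cite{BFT}. In these results the hard instance is written into the structure of the summands. They do not apply when the rules are fixed and a position is a pair of integers.

Hardness for fixed rules is known for the \emph{vector subtraction games} of Golomb~\cite{Golomb}, where a move subtracts a vector from the tuple of heap sizes. Larsson and W\"astlund~\cite{LW} simulated cellular automata by such games and proved that their equivalence is undecidable. Fink~\cite{Fink} obtained universal computation in lattice games on three heaps. Gurvich and Vyalyi~\cite{GV} proved that a fixed vector subtraction game, of some large dimension, can require exponential time. Their paper is our starting point. See~\cite{LSY} for two-dimensional games and~\cite{PV} for recent results on the related recurrences.

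All these simulations use moves that change several heaps at once. Such moves keep the heaps in step and carry information between them. A disjunctive sum has no such moves: what can be done in one heap does not depend on the other.

In this paper we show that, with partizan rules, this independence imposes no restriction on two heaps. Every two-dimensional subtraction game with nonnegative vectors, even one with control states, occurs inside the sum of two heaps of a partizan subtraction game. As a consequence, there is a fixed partizan subtraction game that is $\EXP$-complete already on \emph{two equal heaps}. Equality of heap values in this game is also $\EXP$-complete, so no analogue of the Sprague--Grundy value can be computed in polynomial time. By the results quoted above, hardness disappears if there is only one heap or if $S_L=S_R$. To our knowledge, no hardness result was known for sums of heaps with fixed finite $S_L,S_R$. Our sets are large, and we make no claim about games with few moves.

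Section~\ref{sec:concepts} gives the definitions and the theorems, and Section~\ref{sec:outline} describes the plan of the proofs. The two main constructions occupy Sections~\ref{sec:heap} and~\ref{sec:boards}. Sections~\ref{sec:CA} and~\ref{sec:TM} connect them with cellular automata and Turing machines. The theorems are derived in Section~\ref{sec:proofs}.

\section{Concepts and Results}\label{sec:concepts}

\subsection{Partizan Games}

We use the elementary theory of short partizan games under normal play~\cite{ONAG,Siegel}. A game $X=\{X^L\mid X^R\}$ is given by its Left and Right options. It has finitely many positions, all plays are finite, and a player who has no move loses. In the sum $X+Y$ a player moves in one summand. The game $-X$ is $X$ with the players interchanged.

Games are compared by the rule
\begin{equation}\label{eq:order}
X\geq Y\iff \text{there is no $X^R\leq Y$ and there is no $Y^L\geq X$}.
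\end{equation}
We write $X=Y$, and say that the games have the same \emph{value}, if $X\geq Y$ and $Y\geq X$. Values form a partially ordered abelian group. Since $X\geq X$, all options satisfy
\begin{equation}\label{eq:options}
X^L\ngeq X,\qquad X^R\nleq X.
\end{equation}
The value does not change if an option is replaced by an equal game or a dominated option is deleted. We have $X\geq0$ iff Left wins moving second. So $X=0$ iff $X$ is a \emph{P-position}, that is, a win for the second player.

We need the games
\[
0=\{\,\mid\,\},\quad 1=\{0\mid\,\},\quad \tfrac12=\{0\mid1\},\quad
\tfrac14=\{0\mid\tfrac12\},\quad \st=\{0\mid0\}=-\st,
\]
the nimbers $\st i$, and the games $\up=\{0\mid\st\}=\{0,\st\mid\st\}>0$ and $\dn=-\up$. We also put
\[
J_0=\tfrac12,\qquad J_i=\{J_0,\dots,J_{i-1}\mid J_0,\dots,J_{i-1}\}\quad(i\geq1).
\]
By the number translation theorem, $J_i=\frac12+\st i$. Hence the games $J_i$ are pairwise incomparable and $\frac14<J_i<1$.

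\subsection{Subtraction Games and Games with States}

A \emph{partizan subtraction game} is a pair $(S_L,S_R)$ of finite sets of positive integers. A heap of $n\in\NN=\{0,1,\dots\}$ pebbles is the game
\[
G_n=\{G_{n-s}: s\in S_L,\ s\leq n\ \mid\ G_{n-s}: s\in S_R,\ s\leq n\}.
\]
Let $\PW(S_L,S_R)$ be the set of binary representations of those $n$ for which $G_n+G_n$ is a P-position. If $S_L=S_R$, it contains every $n$, because the second player can copy moves.

\begin{theorem}\label{th:main}
There exist finite sets $S_L,S_R$ with the following properties.
\begin{enumerate}
\item The language $\PW(S_L,S_R)$ is $\EXP$-complete.
\item No deterministic one-tape Turing machine recognizes it in time $O(2^{\ell/5})$, where $\ell$ is the input length.
\item Deciding whether $G_n=G_m$, for $n,m$ given in binary, is $\EXP$-complete.
\end{enumerate}
\end{theorem}

To say exactly what two heaps can express, we use a generalization of the two-dimensional modular games of~\cite{LW,GV}, restricted to nonnegative vectors. A \emph{game with states} is a finite directed multigraph. Its vertices are called states, and each arc $e$ has a label $(e_1,e_2)\in\NN^2$. The sum of the labels along any cycle must be nonzero. A position is a triple $(s,n,m)$, where $s$ is a state and $n,m\in\NN$. A move follows an arc leaving $s$ and subtracts its label from $(n,m)$; the result must be nonnegative. The players alternate, and a player who has no move loses. The \emph{table} of a state $s$ is the set of all $(n,m)$ such that $(s,n,m)$ is a P-position.

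Games with one state are the two-dimensional vector subtraction games with a finite set of nonzero nonnegative vectors.

\begin{theorem}\label{th:tables}
For a set $T\subseteq\NN^2$ the following are equivalent.
\begin{enumerate}
\item $T$ is the table of a state in a game with states.
\item There exist a partizan subtraction game and integers $0\leq a,b<N$ such that
\[
T=\{(n,m): G_{a+Nn}+G_{b+Nm}\geq0\}.
\]
\end{enumerate}
\end{theorem}

The constructions are effective, which gives an undecidability result of the kind proved in~\cite{Fink} for three-dimensional lattice games.

\begin{theorem}\label{th:undec}
No algorithm decides, given finite sets $S_L,S_R$ and integers $0\leq a<N$, whether $G_n+G_n$ is a P-position for some $n\equiv a\pmod N$.
\end{theorem}

\subsection{Turing Machines and Cellular Automata}

Turing machines are deterministic and have one tape with cells $0,1,\dots$, as in~\cite{Sipser}. Completeness refers to polynomial-time many-one reductions.

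A \emph{cellular automaton} has a finite alphabet $\Sigma$, a blank symbol $\Lambda$, a seed symbol $\sigma$, and a rule $\varphi\colon\Sigma^3\to\Sigma$ with $\varphi(\Lambda,\Lambda,\Lambda)=\Lambda$. The content $\gamma(t,u)$ of the cell $u\in\ZZ$ at time $t$ is defined by $\gamma(0,0)=\sigma$, $\gamma(0,u)=\Lambda$ for $u\neq0$, and
\[
\gamma(t+1,u)=\varphi\big(\gamma(t,u-1),\gamma(t,u),\gamma(t,u+1)\big).
\]
Thus $\gamma(t,u)=\Lambda$ if $|u|>t$. Larger neighborhoods reduce to this case by grouping cells.

A Turing machine started on the empty tape is simulated step for step by such an automaton. The symbol $\gamma(t,u)$ records the tape symbol in the cell $u$ and, if the head is there, the state of the machine.

\section{Outline of the Proofs}\label{sec:outline}

The hardness proof is a chain of four simulations.
\begin{enumerate}
\item A machine recognizing a hard language is run on all inputs in turn. The answer for a word appears in the cell $0$ at a time that is easy to compute (Section~\ref{sec:TM}).
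\item The corresponding cellular automaton is simulated by a game with states (Section~\ref{sec:CA}).
\item The game with states is split into two independent partizan games, each with one counter and its own control states. The outcome is found by comparing their values (Section~\ref{sec:boards}).
\item The control states are removed. They become residues of the heap size in a partizan subtraction game (Section~\ref{sec:heap}).
\end{enumerate}
The first two steps adapt ideas of~\cite{GV} and~\cite{LW}. The last two are the new part, and they also prove Theorem~\ref{th:tables}.

In step~3 the two games cannot see each other. We give their positions extra options $J_i$. A move made out of turn lets the opponent take an option that cannot be matched in the other game.

In step~4 a move intended for one residue is available at all residues. As in~\cite{Fink}, we put the states in general position and add many moves that neutralize unintended positions. There, the targets of these moves are prepared in a separate layer of a third coordinate. Here they must come from the same heap, and they must be good enough to win in a sum. We grow them from two small heaps with values $\up$ and $\dn$.

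\section{From Clocked Graphs to Subtraction Games}\label{sec:heap}

A \emph{clocked graph} is a finite nonempty directed graph without loops, in which each arc belongs to Left or to Right and has a \emph{delay} in $\NN$. Every cycle must have positive total delay. For a vertex $v$ and $t\in\NN$, define the short game $[v,t]$ as follows: each arc $v\to w$ with delay $\delta\leq t$ gives its owner the option $[w,t-\delta]$. The graph is \emph{bounded} if $-1\leq[v,t]\leq1$ for all $v$ and $t$.

We realize these games as heaps, up to the transformation
\[
\widehat X=\{\st,\widehat{X^L}\mid\st,\widehat{X^R}\}.
\]
This is the ordinal sum of $\{\st\mid\st\}$ and $X$, and the next lemma is a form of the colon principle~\cite{WW}.

\begin{lemma}\label{lm:hat}
We have $\widehat{-X}=-\widehat X$, and $\widehat X\geq\widehat Y$ iff $X\geq Y$. Hence $\widehat X+\widehat Y$ and $X+Y$ have the same outcome. If $-1\leq X\leq1$, then $\dn\leq\widehat X\leq\up$.
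\end{lemma}

\begin{proof}
The first claim holds by symmetry. For the second, apply~\eqref{eq:order} to $\widehat X$ and $\widehat Y$. By~\eqref{eq:options}, $\st\nleq\widehat Y$ and $\st\ngeq\widehat X$, so the options $\st$ play no role. The other options are handled by induction. The outcome of $X+Y$ is determined by comparing $X$ with $-Y$. Finally, $\widehat0=\{\st\mid\st\}=0$ and $\widehat1=\{\st,0\mid\st\}=\up$.
\qed\end{proof}

\begin{proposition}\label{pr:heap}
Given a bounded clocked graph, one can construct a partizan subtraction game, a modulus $N$, and numbers $0\leq c_v<N$ such that
\[
G_{c_v+Nt}=\widehat{[v,t]}\qquad\text{for all vertices $v$ and all $t\in\NN$}.
\]
\end{proposition}

\subsection{First Step: The Subtraction Sets}

Number the vertices $5,\dots,r$ so that each arc of delay $0$ goes to a smaller number. This is possible because these arcs form no cycle. Put
\[
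c_0=0,\qquad c_i=100\cdot4^i\quad(1\leq i\leq r),\qquad N=4c_r.
\]
These numbers have the following \emph{separation property}. If $|\eps|,|\eps'|\leq21$ and
\[
c_i+c_j+c_k+\eps\equiv c_{i'}+c_{j'}+c_{k'}+\eps'\pmod N,
\]
then $\eps=\eps'$ and the multisets $\{i,j,k\}$ and $\{i',j',k'\}$ coincide. Indeed, reduction modulo $100$ gives $\eps=\eps'$. The two remaining sums are less than $N$, so they are equal. After division by $100$, their digits in base $4$ are the multiplicities of the nonzero indices.

Let $C^+=\{c_1,c_3\}$, $C^-=\{c_2,c_4\}$, and $Q=\{c_5,\dots,c_r\}$. Sums and differences of sets are taken elementwise. Put
\begin{align*}
Z&=\{0,\dots,21\}\setminus\{3,4,5,13\},\\
E&=(Z-6)\cap(8-Z)=\{-6,-4,0,1,2,6,8\}.
\end{align*}
Define four sets of residues modulo $N$, represented in $\{0,\dots,N-1\}$:
\begin{align*}
F_L&=Z\cup(c_1+8-Z)\cup\big((\{c_3\}\cup Q)+E\big),\\
F_R&=Z\cup\big((C^-\cup Q)-E\big),\\
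H_L&=\big(\{0,\dots,13\}\setminus\{3,5\}\big)\cup\big((C^-\cup Q)-F_L\big),\\
H_R&=\big(\{0,\dots,13\}\setminus\{3,7\}\big)\cup\big((C^+\cup Q)-F_R\big).
\end{align*}
Informally, $F_L$ is the set of residues that Left must not reach by an unintended move, and $H_L$ is the set of moves withheld from her for that purpose.

The set $S_L$ consists of two kinds of moves:
\begin{itemize}
\item \emph{filler moves}: all $s\in\{1,\dots,N-1\}\setminus H_L$;
\item \emph{arc moves}: the numbers $\delta N+c_v-c_w$, one for each Left arc $v\to w$ of delay~$\delta$.
\end{itemize}
The set $S_R$ is defined in the same way from $H_R$ and the Right arcs.

All arc moves exceed $100$. An element of $(C^-\cup Q)-F_L$ can lie in $\{1,\dots,13\}$ only if it comes from $c_v-(c_v+E)=-E$, and $3,5\notin-E$. Likewise, $3,7\notin E$. So the moves of size at most $13$ are $3,5$ for Left and $3,7$ for Right. This gives
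\begin{equation}\label{eq:small}
\begin{aligned}
&G_0=G_1=G_2=0, && G_3=G_4=G_5=\st,\\
&G_6=\{\st,0\mid\st\}=\up, && G_7=\{\st,0\mid\st,0\}=\st2,\\
&G_8=\{\st\mid\st,0\}=\dn, && G_{10}=\{\st2,\st\mid\st2,\st\}=0,\\
&G_{13}=\{0,\dn\mid0,\up\}=\st.
\end{aligned}
\end{equation}

The arc move of $v\to w$ is called \emph{proper} when it is made from a heap $c_v+Nt$. There it is available iff $\delta\leq t$, and it leads to $c_w+N(t-\delta)$. Every other move is \emph{improper}. A heap is \emph{upper} if its size is $6$ or its residue is in $C^+$. It is \emph{lower} if its size is $8$ or its residue is in $C^-$.

\begin{lemma}\label{lm:landing}
An improper move of Right from a residue in $C^+\cup Q$ leads to a residue outside $F_R$. An improper move of Left from a residue in $C^-\cup Q$ leads to a residue outside $F_L$.
\end{lemma}

\begin{proof}
For filler moves this is the definition of $H_R$ and $H_L$. Every element of $F_L\cup F_R$ has the form $c_k+\eps$ with $|\eps|\leq21$. Suppose that the move of an arc $v\to w$ leads from the residue $c_i$ to such an element. Then $c_i+c_w\equiv c_v+c_k+\eps$, so $\{i,w\}=\{v,k\}$ by separation. Since $w\neq v$, we get $i=v$, and the move is proper.
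\qed\end{proof}

\begin{lemma}\label{lm:reply}
Let $n\in\NN\setminus\{3,4,5,13\}$.
\begin{enumerate}
\item If the residue of $n$ is not in $F_R$, then Left can move from $n$ to an upper heap.
\item If the residue of $n$ is not in $F_L$, then Right can move from $n$ to a lower heap.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $n\geq22$, because $Z\subseteq F_L\cap F_R$.

\emph{Part 1.} By definition, each element of $H_L$ can be written as $c_a-c_b+\eps$ with $|\eps|\leq21$ and $a\notin\{1,3\}$. Moreover, if $b=3$, then $c_a\in C^-\cup Q$ and $\eps\in-E$.

Let $n\geq c_3$. If the residue of $n-c_1$ or of $n-c_3$ is outside $H_L$, then it is a filler move that leads from $n$ to an upper heap. Otherwise
\[
n\equiv c_1+c_a-c_b+\eps\equiv c_3+c_{a'}-c_{b'}+\eps'
\]
for two representations of the above form. Separation gives $\{1,a,b'\}=\{3,a',b\}$. As $a\neq3$, we have $b'=3$. Then $n\equiv c_{a'}+\eps'$ lies in $(C^-\cup Q)-E\subseteq F_R$, a contradiction.

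Let $22\leq n<c_3$. We have
\[
H_L\cap\{14,\dots,c_3\}=(c_2-Z)\cup(c_2-c_1-8+Z).
\]
Indeed, the terms with $a=b$ are at most $13$ or at least $N-8$, and all the other omitted terms are at least $3c_3-21$. Left can move to the heap $6$ unless $n-6$ belongs to the displayed set. This leaves two cases, with $z\in Z$.
\begin{itemize}
\item If $n=c_2-c_1-2+z$, then $n-c_1=798+z\notin H_L$. Left moves to $c_1$.
\item If $n=c_2+6-z$, then Left can move to $c_1$ unless $6-z\in Z-8$. In that event $z-6\in E$, so $n\in c_2-E\subseteq F_R$, which is excluded.
\end{itemize}

\emph{Part 2.} Each element of $H_R$ can be written as $c_a-c_b+\eps$ with $|\eps|\leq21$ and $a\notin\{2,4\}$. If $b=4$, then $c_a\in C^+\cup Q$ and $\eps\in E$.

Let $n\geq c_4$. If the residues of both $n-c_2$ and $n-c_4$ are in $H_R$, then the same use of separation puts the residue of $n$ in $(C^+\cup Q)+E$. This set is contained in $F_L$, because $E\subseteq8-Z$. So one of the two residues is a filler move to a lower heap.

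Let $22\leq n<c_4$. As before,
\[
H_R\cap\{14,\dots,c_4\}=(c_1-Z)\cup(c_3-c_2+E)\cup(c_3-Z).
\]
Right can move to the heap $8$ unless $n-8$ belongs to this set. This leaves three cases.
\begin{itemize}
\item The case $n\in c_1+8-Z$ is excluded, since this set lies in $F_L$.
\item If $n\in c_3-c_2+8+E$, then $n-c_2\in3208+E$ is outside $H_R$. Right moves to~$c_2$.
\item If $n=c_3+8-z$ with $z\in Z$, then Right can move to $c_2$ unless $8-z\in E$. In that event $n\in c_3+E\subseteq F_L$, which is excluded.\qed
\end{itemize}
\end{proof}

The choice of the small moves can now be explained. A move that refutes an improper move can itself be misused, the misuse must be refuted in turn, and so on down to the small heaps. For Right's move $7$ and Left's move $5$, this descent stops at the heap $13=6+7=8+5$. It needs no refutation, because its value is~$\st$.

\subsection{Second Step: The Values of the Heaps}

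\begin{lemma}\label{lm:upper}
Upper heaps have values $\geq\up$, and an improper move of Right from a residue in $C^+\cup Q$ leads to a value $\nleq\up$. Lower heaps have values $\leq\dn$, and an improper move of Left from a residue in $C^-\cup Q$ leads to a value $\ngeq\dn$.
\end{lemma}

\begin{proof}
We prove the first sentence by induction on the heap size $n$. The second is proved in the same way.

Let an improper move of Right lead from $n$ to $n'$, where the residue of $n$ is in $C^+\cup Q$. By Lemmas~\ref{lm:landing} and~\ref{lm:reply} and by~\eqref{eq:small}, either $G_{n'}=\st$, or Left can move from $n'$ to an upper heap. In the first case $G_{n'}\nleq\up$ by~\eqref{eq:options}. In the second case $G_{n'}$ has a Left option $\geq\up$ by induction, so $G_{n'}\nleq\up$ by~\eqref{eq:order}.

Now let $n$ be an upper heap. For $n=6$ use~\eqref{eq:small}. Otherwise all moves from $n$ are improper, so no Right option of $G_n$ is $\leq\up$. The residue of $n$ is not in $F_R$. By Lemma~\ref{lm:reply} and induction, $G_n$ has a Left option $\geq\up>0$. Hence $G_n\nleq0$. Since $\up=\{0\mid\st\}$, rule~\eqref{eq:order} gives $G_n\geq\up$.
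\qed\end{proof}

It remains to account for the options $\st$ of $\widehat{[v,t]}$. For this we use a partizan form of Ferguson's pairing property~\cite{Ferguson}.

\begin{lemma}\label{lm:pairing}
If $G_n\geq0$, then $G_{n+3}\geq\st$. If $G_n\leq0$, then $G_{n+3}\leq\st$.
\end{lemma}

\begin{proof}
We use only that $3$ is the least move of both players, so the two claims are symmetric. Let $G_n\geq0$. We show by induction on $n$ that Left wins $G_{n+3}+\st$ moving second.

If Right moves in $\st$, Left subtracts $3$. If Right subtracts $s>n$, the remaining heap has no moves, and Left moves in $\st$. If Right subtracts $s\leq n$, then Left has a move $s'$ with $G_{n-s-s'}\geq0$. She plays it and reaches $G_{n-s-s'+3}+\st$, which is $\geq0$ by induction.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{pr:heap}]
Let $n=c_v+Nt$ and $X=\widehat{[v,t]}$. We prove $G_n=X$ by induction on $n$. By the induction hypothesis, the proper options of $G_n$ are equal to the options of $X$ that come from arcs. We check $G_n\geq X$ using~\eqref{eq:order}. The opposite inequality is obtained by interchanging the players.

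A proper Right option of $G_n$ equals a Right option of $X$, so it is $\nleq X$. An improper one is $\nleq\up$ by Lemma~\ref{lm:upper}. As $X\leq\up$ by Lemma~\ref{lm:hat}, it is $\nleq X$ too.

A Left option of $X$ that comes from an arc equals a Left option of $G_n$, so it is $\ngeq G_n$. It remains to show $\st\ngeq G_n$. The filler move $3$ of Right is improper, and $n-3>13$. By Lemmas~\ref{lm:landing} and~\ref{lm:reply}, there is $s\in S_L$ such that $n-3-s$ is an upper heap. Its value is $\geq0$, so $G_{n-s}\geq\st$ by Lemma~\ref{lm:pairing}. Since $G_{n-s}$ is a Left option of $G_n$, we get $\st\ngeq G_n$.
\qed\end{proof}

\section{From Games with States to Clocked Graphs}\label{sec:boards}

\begin{proposition}\label{pr:boards}
Given a game with states and a state $s$, one can construct a bounded clocked graph with vertices $x,y$ such that, for all $n,m\in\NN$,
\[
(s,n,m)\text{ is a P-position}\iff[x,n]\geq[y,m].
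\]
Moreover, the games $[x,n]$ and $[y,m]$ lie strictly between $0$ and $1$, and all their Right options are positive.
\end{proposition}

\subsection{First Step: Restricting Comparisons by a Partial Order}

Take any clocked graph with vertices $1,\dots,k$ and any partial order $\preceq$ on them. Call these vertices, their arcs, and the options given by these arcs \emph{old}. We extend the graph by arcs of delay $0$.

Add a vertex for each of the games $0,1,\frac14,J_0,\dots,J_k$, with arcs to its options as listed in Section~\ref{sec:concepts}. These vertices have the stated values for every $t$. Give each old vertex $v$ a Right arc to $\frac14$, and Left arcs to $J_i$ for all $i\preceq v$. Below, $[v,t]$ refers to the extended graph.

\begin{lemma}\label{lm:guard}
For an old vertex $v$ we have $0<[v,t]<1$, and all Right options of $[v,t]$ are positive. For old vertices $v,w$, the inequality $[v,t]\geq[w,t']$ holds iff
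\begin{enumerate}
\item $v\succeq w$,
\item no old Right option of $[v,t]$ is $\leq[w,t']$, and
\item no old Left option of $[w,t']$ is $\geq[v,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X=[v,t]$. It has the Left option $J_v$ and the Right option $\frac14$. By~\eqref{eq:options} and the inequalities $0<\frac14<J_i<1$,
\begin{equation}\label{eq:hot}
X\nleq0,\qquad X\ngeq1,\qquad X\ngeq J_i\quad(0\leq i\leq k).
\end{equation}
These relations hold for the old options of $X$ as well. So no Right option of $X$ is $\leq0$ and no Left option is $\geq1$. By~\eqref{eq:order} and~\eqref{eq:hot}, $0<X<1$. The Right options of $X$ are $\frac14$ and the old ones, so they are positive.

Suppose $v\not\succeq w$. A Left option of $X$ is either old or equal to $J_i$ with $i\neq w$. In both cases it is $\ngeq J_w$. By~\eqref{eq:hot}, no Right option of $J_w$ is $\leq X$. Therefore $J_w\geq X$. Since $J_w$ is a Left option of $[w,t']$, we conclude that $X\ngeq[w,t']$.

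Suppose $v\succeq w$. The new Right option of $X$ is also a Right option of $[w,t']$, and each new Left option of $[w,t']$ is also a Left option of $X$. By~\eqref{eq:options}, none of them violates~\eqref{eq:order}. Only conditions 2 and~3 remain.
\qed\end{proof}

\subsection{Second Step: Passing Control Between Two Boards}

We first normalize the game with states. Call the players First and Second according to the order of moves. Replace each state by two copies that record whose turn it is. From now on, each state and its outgoing arcs belong to one player, who loses if unable to move there.

Split each arc with label $(a,b)$ into arcs with labels $(a,0)$ and $(0,b)$. The new middle state belongs to the owner of the arc. This does not change the winner, since a player who begins a move and cannot complete it loses. Finally, add a new state of Second with one arc $e^0$, labelled $(0,0)$, that leads to First's copy of $s$.

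Throughout this subsection $\{i,j\}=\{1,2\}$. An arc $e$ is \emph{local to $i$} if $e_j=0$. Every arc is now local to at least one index. At a state of First, each outgoing arc forms a \emph{menu} by itself. At a state of Second there is a single menu, possibly empty, that consists of all outgoing arcs.

The clocked graph has two disjoint parts, \emph{board~1} and \emph{board~2}. Board $i$ has a \emph{quiet} vertex $z_i$ and a quiet vertex $(e,i)$ for each arc $e$ of the game. The vertex $z_i$ means that the board is idle. The vertex $(e,i)$ means that $e$ has just been executed, if $e$ is local to $i$. Otherwise it asks the other board to execute~$e$.

All other vertices are \emph{intermediate}. An arc from a quiet vertex to an intermediate one is an \emph{opening}, and an arc in the other direction is a \emph{reply}. Each intermediate vertex has a \emph{key}, which is a quiet vertex of the other board. Board $i$ has intermediate vertices of three types.
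\begin{enumerate}
\item[(a)] There is one for each menu, with key $z_j$. It has an opening from each $(e,i)$ such that $e$ is local to $i$ and ends at the state of the menu. It has a reply to $(f,i)$ for each arc $f$ of the menu.
\item[(b)] There is one for each arc $f$ that is not local to $j$, with key $(f,j)$. It has an opening from $z_i$ and a reply to $(f,i)$.
\item[(c)] There is one for each arc $f$ that is not local to $i$, with key $(f,j)$. It has an opening from $(f,i)$ and a reply to $z_i$.
\end{enumerate}
An opening and a reply that together lead to $(f,i)$ have total delay $f_i$. It is placed on the opening if $f$ belongs to First, and on the reply if $f$ belongs to Second. This is consistent because First's menus are singletons. All other delays are $0$. On board~1, openings belong to Right and replies to Left. On board~2, openings belong to Left and replies to Right.

Every cycle has positive delay. A cycle through $z_i$ passes through a vertex of type (b), where $f_i>0$. Any other cycle on board $i$ uses only type (a). It follows a closed walk of arcs local to $i$, and their labels have a nonzero sum.

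Arrange the vertices in four levels, from bottom to top: the intermediate vertices of board~1, the quiet vertices of board~2, the quiet vertices of board~1, and the intermediate vertices of board~2. Let $\preceq$ be generated by these relations:
\begin{itemize}
\item each vertex of the first level is below its key;
\item each vertex of the second level is below each vertex of the third;
\item each vertex of the fourth level is above its key.
\end{itemize}
Transitivity adds no relations between adjacent levels. Extend the graph as in the first step.

\begin{proof}[of Proposition~\ref{pr:boards}]
By Lemma~\ref{lm:guard}, the extended graph is bounded, and the last sentence of the proposition holds for all old vertices.

Consider a quiet vertex $v$ of board~1 with clock $n$ and a quiet vertex $w$ of board~2 with clock $m$. Call this pair \emph{good} if $[v,n]\geq[w,m]$. An opening from $v$ or $w$ is \emph{enabled} if its delay does not exceed the clock of its board and the key of its end is the current vertex of the other board. We claim:
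\begin{equation}\label{eq:good}
\begin{minipage}{0.82\textwidth}
a pair is good iff, after each enabled opening, some available reply on the same board produces a good pair.
\end{minipage}
\end{equation}
Indeed, $v\succeq w$. By Lemma~\ref{lm:guard}, the pair fails to be good iff an opening gives an option $[v',n']\leq[w,m]$ or an option $[w',m']\geq[v,n]$. Apply the lemma again to $[w,m]\geq[v',n']$. The vertex $w$ has no old Right arcs. So this inequality holds iff $w$ is the key of $v'$ and no reply from $[v',n']$ produces a good pair. The inequality $[w',m']\geq[v,n]$ is treated in the same way, since $v$ has no old Left arcs. This proves~\eqref{eq:good}.

If $e$ is local to $i$, let the pair of vertices $(e,i)$ and $z_j$, with clocks $n,m$ on boards 1 and~2, \emph{represent} the position $(s',n,m)$, where $s'$ is the end of $e$. We follow the rule~\eqref{eq:good} from such a pair.

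No opening from $z_j$ is enabled, because $e$ is local to $i$. So an opening selects a menu at $s'$, and the reply selects an arc $f$ of this menu. If $f$ is local to $i$, its label has been subtracted, and the new pair represents the position after the move~$f$.

Otherwise no clock has changed, and the boards are at $(f,i)$ and $z_j$. The opening of type (c) is not enabled, as its key is $(f,j)$. The only opening that can be enabled is the one of type (b) for $f$ on board $j$. Together with its reply, it subtracts $f_j$ and brings the boards to $(f,i)$ and $(f,j)$. Now the openings of type (a) on board $j$ are not enabled, and the opening of type (c) on board $i$ is. After its reply the boards are at $z_i$ and $(f,j)$. Again this pair represents the position after the move~$f$.

If $f$ is illegal, this sequence stops at the arc that carries the delay. For an arc of First it stops at an opening, which imposes no condition in~\eqref{eq:good}. For an arc of Second it stops at a reply, so selecting $f$ cannot produce a good pair.

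Consequently, a pair representing a position of First is good iff all legal moves lead to good pairs. A pair representing a position of Second is good iff some legal move leads to a good pair. By induction on the maximal length of play, a representing pair is good iff Second wins the represented position. Take $x=(e^0,1)$ and $y=z_2$.
\qed\end{proof}

\section{From Cellular Automata to Games with States}\label{sec:CA}

We use the standard game in which one player names the previous contents of three cells and the other chooses a cell to check.

\begin{proposition}\label{pr:CA}
Given a cellular automaton, one can construct a game with states that has a state $s_A$ for each $A\subseteq\Sigma$ such that, for all $|u|\leq t$,
\[
(s_A,t+u,t-u)\text{ is a P-position}\iff\gamma(t,u)\notin A.
\]
\end{proposition}

\begin{proof}
Besides the states $s_A$, take a state $h$ with no outgoing arcs, a state $o$, states $k_d$ for $d\in\{-1,0,1\}$, and states $v_\alpha$ for $\alpha=(\alpha_{-1},\alpha_0,\alpha_1)\in\Sigma^3$. The arcs are as follows; an omitted label is $(0,0)$.
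\begin{itemize}
\item There are two arcs $o\to h$, labelled $(1,0)$ and $(0,1)$.
\item There is an arc $k_d\to h$ labelled $(1-d,1+d)$.
\item There is an arc $s_A\to v_\alpha$ if $\varphi(\alpha)\in A$, and an arc $s_A\to o$ if $\sigma\in A$.
\item There is an arc $v_\alpha\to o$. For each $d$ there is an arc $v_\alpha\to s_{\{\alpha_d\}}$ labelled $(1-d,1+d)$, and an arc $v_\alpha\to k_d$ if $\alpha_d\neq\Lambda$.
\end{itemize}
Every cycle contains an arc labelled $(1-d,1+d)$. Subtracting this label replaces the cell $(t,u)$ by $(t-1,u+d)$. It is legal iff $|u+d|\leq t-1$. So, at the counters $(t+u,t-u)$, the state $o$ gives a P-position iff $t=0$, and $k_d$ gives one iff $|u+d|>t-1$.

We argue by induction on $t$. For $t=0$, no $v_\alpha$ gives a P-position, because of the move to $o$. So there is a winning move from $s_A$ iff $\sigma\in A$.

For $t\geq1$, the state $v_\alpha$ gives a P-position iff the following holds for each $d$: if $|u+d|\leq t-1$, then $\alpha_d=\gamma(t-1,u+d)$, and otherwise $\alpha_d=\Lambda$. This says that $\alpha$ is the true triple of previous contents. So there is a winning move from $s_A$ iff $\gamma(t,u)\in A$.
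\qed\end{proof}

\section{A Scheduled Execution of a Turing Machine}\label{sec:TM}

A fixed game simulates only one computation. Following~\cite{GV}, we let this computation treat all inputs. Since our two heaps must be equal, we need every answer to appear in the same cell.

\begin{proposition}\label{pr:TM}
Let $L\in\DTIME(2^m)$ be a language of nonempty binary words. There exist a machine $U$ with a state $q^*$ and a polynomial-time computable function $\tau$, with $\tau(w)=O(2^{4|w|})$, such that the following holds. After $\tau(w)$ steps from the empty tape, the head of $U$ is in the cell $0$, and $U$ is in the state $q^*$ iff $w\in L$.
\end{proposition}

\begin{proof}
Fix a machine $M$ and an integer $\kappa\geq1$ such that $M$ decides $L$ in fewer than $2^{m+\kappa}$ steps on inputs of length $m$. We regard a halting configuration as its own successor.

The head of $U$ moves in \emph{trips}. The $i$th trip goes from the cell $0$ to the cell $i$ and back. To do this, $U$ marks the cell $0$ and all visited cells, and turns at the first unmarked cell. The first $I$ trips take exactly $I(I+1)$ steps.

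Three tracks of the tape hold a \emph{record}: a word $w$, a counter $z$ with $|w|+\kappa$ binary digits, and the configuration of $M$ after $z$ steps on $w$. The first record has $w=0$ and $z=0$. An \emph{update} increments $z$ and performs a step of $M$. If $z$ is already maximal, the update instead replaces $w$ by the next word in length-lexicographic order, resets $z$, and writes the new initial configuration.

An update needs only a bounded number of passes of the finite control over the record. By adding idle trips, we arrange that the first record is written in exactly $I_0$ trips and each update takes exactly $I_1$ trips. A record grows by at most one cell per update. So, for large enough $I_0$, the trips always cover it. On the last trip of an update, $U$ inspects the configuration of $M$ and returns to the cell $0$ in the state $q^*$ iff this configuration is accepting.

Let $|w|=m$, and let $\bin(w)$ be the number with binary digits $w$. The last record containing $w$ is reached after
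\[
k(w)=\sum_{i=1}^{m-1}2^{2i+\kappa}+(\bin(w)+1)\,2^{m+\kappa}-1=O(2^{2m})
\]
updates, and in this record $M$ has halted. Take $\tau(w)=I(I+1)$, where $I=I_0+I_1k(w)$.
\qed\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}

To a bounded clocked graph we may add its \emph{mirror copy}, in which the owners of all arcs are interchanged. The copy $\bar v$ of a vertex $v$ satisfies $[\bar v,t]=-[v,t]$, so the graph stays bounded.

\begin{proof}[of Theorem~\ref{th:tables}]
Let $T$ be the table of a state. Take the graph of Proposition~\ref{pr:boards}, add its mirror copy, and apply Proposition~\ref{pr:heap}. By Lemma~\ref{lm:hat},
\[
G_{c_x+Nn}+G_{c_{\bar y}+Nm}\geq0\iff[x,n]-[y,m]\geq0\iff(n,m)\in T.
\]

Conversely, let $S_L,S_R,a,b,N$ be given. Take the states $(i,j,\pi)$, where $0\leq i,j<N$ and $\pi\in\{L,R\}$. With counters $n,m$, this state stands for the heaps $i+Nn$ and $j+Nm$ with the player $\pi$ to move.

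For $s\in S_\pi$ write $i-s=i'-kN$, where $0\leq i'<N$ and $k\geq0$. Add an arc labelled $(k,0)$ from $(i,j,\pi)$ to $(i',j,\pi')$, where $\pi'$ is the other player. Add similar arcs for the second heap. The legal moves correspond exactly to those of the two-heap game. Each of them removes pebbles, so no cycle has zero sum. The required set is the table of $(a,b,R)$.
\qed\end{proof}

For the other two theorems we pass to equal heaps.

\begin{proposition}\label{pr:equal}
Given a cellular automaton and a set $B\subseteq\Sigma$, one can construct a partizan subtraction game and integers $0\leq a,b<N$ such that, for all $t\in\NN$,
\[
\gamma(t,0)\in B\iff G_{a+Nt}+G_{a+Nt}=0\iff G_{a+Nt}=G_{b+Nt}.
\]
\end{proposition}

\begin{proof}
Apply Proposition~\ref{pr:CA} with $A=\Sigma\setminus B$, and then Proposition~\ref{pr:boards}. For $X=[x,t]$ and $Y=[y,t]$ we have $\gamma(t,0)\in B$ iff $X\geq Y$. Add the mirror copy and two more vertices, with outgoing arcs of delay $0$, whose games at clock $t$ are
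\[
D=\{X,Y\mid-X\},\qquad D'=\{X\mid-X\}.
\]
Since $0<X,Y<1$, rule~\eqref{eq:order} shows that the graph is still bounded. Also $D\geq D'$ and $D'=-D'$.

If $X\geq Y$, then the option $Y$ is dominated. So $D=D'$ and $D+D=0$.

Suppose $X\ngeq Y$. We have $D'\ngeq0$, because $-X<0$. The Right options of $Y$ are positive, so none of them is $\leq D'$. The only Left option of $D'$ is $X\ngeq Y$. By~\eqref{eq:order}, $Y\geq D'$. As $Y$ is a Left option of $D$, it follows that $D'\ngeq D$. Thus $D>D'$ and $D+D>0$.

Apply Proposition~\ref{pr:heap}, and let $a,b$ be the residues of the two new vertices. Lemma~\ref{lm:hat} transfers these relations to the heaps.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
For fixed sets, the outcomes of $G_n+G_m$ and $G_n-G_m$ are found by dynamic programming over $(n+1)(m+1)$ pairs of heaps. So both problems belong to $\EXP$.

By padding, there is an $\EXP$-complete language $L_0\in\DTIME(2^m)$. By the time hierarchy theorem~\cite{Sipser}, there is a language
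\[
L_1\in\DTIME(2^m)\setminus\DTIME(2^{4m/5}).
\]
Put $L=\{0w:w\in L_0\}\cup\{1w:w\in L_1\}$.

Take $U$ and $\tau$ from Proposition~\ref{pr:TM}, and simulate $U$ by a cellular automaton. Let $B$ be the set of its symbols that contain the state $q^*$, and apply Proposition~\ref{pr:equal}. For $n(w)=a+N\tau(w)$ we obtain
\[
w\in L\iff G_{n(w)}+G_{n(w)}=0\iff G_{n(w)}=G_{b+N\tau(w)}.
\]
The heap sizes are computable in polynomial time, which proves claims 1 and~3.

The number $n(w)$ has at most $4|w|+O(1)$ binary digits. A machine recognizing $\PW(S_L,S_R)$ in time $O(2^{\ell/5})$ would therefore put $L_1$ in $\DTIME(2^{4m/5})$. This proves claim~2.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:undec}]
Given a Turing machine $M$, modify it so that, instead of halting, it returns to the cell $0$, enters a new state $q^*$ there, and then runs forever. Simulate the modified machine by a cellular automaton. Apply Proposition~\ref{pr:equal} to the set of symbols that contain $q^*$.

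In the resulting game, $G_n+G_n=0$ for some $n\equiv a\pmod N$ iff $M$ halts on the empty tape. All steps of the construction are effective, so the halting problem reduces to the problem in the theorem.
\qed\end{proof}

\end{document}
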